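# The Price of Universality for Nonincreasing Step Sizes in Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaFed method of Wang, Dadras and Yurtsever adapts to smooth and nonsmooth federated problems. Its guarantee requires the length of a client's local run, relative to the server step, to shrink like $1/t$. We determine the cost of a slower decay $t^{-p}$, for exact gradients and a uniformly sampled output iterate. Our lower bound covers every deterministic, horizon-free, nonincreasing step-size rule whose smooth convex guarantee is polynomial in the initial distance. For $0<p<1$, such a rule with rate $\widetilde O(1/\sqrt T)$ on Lipschitz convex problems has a smooth convex rate exponent of at most $(1+p)/2$. A capped AdaGrad rule attains this exponent. Hence the rates $\widetilde O(1/T)$ and $\widetilde O(1/\sqrt T)$ are compatible exactly when $p\ge1$, although each is attainable alone for $p>1/2$. For AdaFed itself and every $p>1/2$, we find the worst-case rate up to constants on smooth nonconvex problems and on convex problems of every Hölder order.

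## 1 Introduction

In federated learning (FL), $m$ clients cooperate through a server to solve
$$\min_{x\in\mathbb R^d}F(x):=\frac1m\sum_{i=1}^mF_i(x),\tag{1}$$
where only client $i$ has access to $F_i$. In FedAvg (McMahan et al., 2017) and its variants with two step sizes (Karimireddy et al., 2020; Reddi et al., 2021), each client takes $K$ gradient steps and the server moves along the average displacement.

A method is *universal* if it attains the rates of several problem classes without being told which class it faces (Nesterov, 2015). Wang et al. (2026) obtained such a method for (1). With exact gradients, their AdaFed has rate $O(1/T)$ on smooth problems and $\widetilde O(1/\sqrt T)$ on Lipschitz convex problems.

This guarantee needs very short local runs. Write the ratio of the client step size to the server step size as $\tau_t=t^{-p}/(K-1)$. The universal guarantee assumes $p\ge1$, yet neither convex class needs this on its own. Wang et al. (2026) show that $p>1/2$ suffices for smooth convex objectives. For Lipschitz objectives, the server step $1/\sqrt t$ works with any $p\ge0$. This raises a question:

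*Is the $1/t$ decay an artifact of one method and its analysis, or is it forced by the demand for universality?*

### 1.1 Our contributions

We show that it is forced within a broad class of step-size rules. All results concern exact gradients and the average error along the trajectory, which is the criterion of Wang et al. (2026).

- **A lower bound for step-size rules.** Let $0<p<1$, and consider any deterministic nonincreasing rule that does not know the horizon. Suppose its smooth convex rate is $T^{-a}$ with $a>(1+p)/2$ and a constant polynomial in the initial distance. Then its Lipschitz convex rate is worse than $T^{-1/2}$ by a power of $T$.

- **A matching rule.** Capping the AdaFed step at $t^{-(1-p)/2}$ gives the rates $O(T^{-(1+p)/2})$ and $\widetilde O(T^{-1/2})$ simultaneously.

- **Exact rates for AdaFed.** Table 1 gives matching upper and lower bounds for all $p>1/2$. Wang et al. (2026) ask whether a sharper analysis can remove their logarithmic factors. For convex objectives of Hölder order $\alpha<1$, their factor $(\log T)^{1+\alpha}$ can be replaced by $\log T$ and by nothing smaller.

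**Table 1:** Worst-case rates of AdaFed with exact gradients. Order $\alpha=0$ is the Lipschitz case.

| Problem class | Decay exponent | Exact rate | Upper bound of Wang et al. (2026) |
|---|---|---|---|
| Smooth nonconvex | $\frac12\le p<1$ | $T^{1-2p}$ | not covered |
| Smooth nonconvex | $p\ge1$ | $T^{-1}$ | $T^{-1}$ |
| Smooth convex | $p>\frac12$ | $T^{-1}$ | $T^{-1}$ |
| Convex, $0\le\alpha<1$ | $\frac12<p<\frac1{1+\alpha}$ | $T^{-p(1+\alpha)^2/2}$ | not covered |
| Convex, $0\le\alpha<1$ | $p\ge\frac1{1+\alpha}$ | $T^{-\frac{1+\alpha}2}\log T$ | $T^{-\frac{1+\alpha}2}(\log T)^{1+\alpha}$ for $p\ge1$ |

The usual effect of client drift is a displaced fixed point. For Lipschitz objectives it costs $O(T^{-p})$, which is harmless once $p\ge1/2$. Our lower bounds use a different effect. Drift in the early rounds carries the server far from the minimizer while the problem still looks smooth. Nonsmoothness then forces the step size down, and the server cannot return in time.

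Section 2 discusses earlier work and Section 3 defines the methods. Section 4 states the results and sketches the main proof, and Section 5 concludes. Appendices A–D contain the proofs.

## 2 Related Work

**Universal adaptive optimization.** AdaGrad-type step sizes (Duchi et al., 2011) adapt between smooth and nonsmooth objectives (Levy et al., 2018; Wang and Yurtsever, 2026). Orabona (2023) obtains the Hölder rate $T^{-(1+\alpha)/2}$ without logarithms for the dual-averaging form. Ou and Wang (2026) prove an $\Omega(\log T/\sqrt T)$ bound for unprojected AdaGrad on smooth problems with stochastic gradients. Our logarithmic bound uses exact gradients and covers every $\alpha<1$. The danger of a long excursion followed by small steps is known from online mirror descent (Orabona and Pál, 2018), and related examples are driven by noise (Attia and Koren, 2023; Ou and Wang, 2026). In our examples the local updates alone cause the excursion.

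**Lower bounds for local updates.** Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for FedAvg on smooth convex classes. Charles and Konečný (2021) and M. Wang (2026) quantify its fixed-point bias. Zhang et al. (2020) show that FedAvg can diverge on nonconvex clients, and our nonconvex example reuses the idea of opposite quadratics. These results treat one problem class at a time. Our main theorem shows that two separately attainable guarantees are incompatible, and we know of no earlier result of this kind for local updates.

**Techniques.** Our chain function follows the resisting-oracle idea of Nemirovski and Yudin (1983); see also Harvey et al. (2019). We smooth it by infimal convolution, in the spirit of Guzmán and Nemirovski (2015). The upper bounds borrow the bounded-step argument and the use of Hardy's inequality from Wang et al. (2026). They also use past iterates as comparators, following Shamir and Zhang (2013).

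## 3 Algorithm Design

**Notation.** The norm is Euclidean and $z_+:=\max\{z,0\}$. For nonsmooth $F_i$, the symbol $\nabla F_i$ denotes a subgradient selection that is part of the instance. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $T$, $d$, $m$ and the distance bound $D$.

**Algorithm overview.** Fix $K\ge2$ and $p>0$. Set $s_t:=t^{-p}$ and $\tau_t:=s_t/(K-1)$.

> **Algorithm 1 (Federated averaging with a step-size rule).** For $t=1,\dots,T$:
>
> 1. The server chooses $\eta_t>0$.
> 2. Client $i$ sets $x^t_{i,0}=x_t$ and runs $x^t_{i,k+1}=x^t_{i,k}-\tau_t\eta_t\nabla F_i(x^t_{i,k})$ for $0\le k<K$.
> 3. Client $i$ reports its displacement, or equivalently $\bar g_t^{(i)}:=\frac1K\sum_{k=0}^{K-1}\nabla F_i(x^t_{i,k})$.
> 4. The server sets $x_{t+1}=x_t-\eta_t\bar g_t$, where $\bar g_t:=\frac1m\sum_i\bar g_t^{(i)}$.
>
> The output is drawn uniformly from $x_1,\dots,x_T$.

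**Step-size rules.** A rule is *admissible* if $\eta_1$ is a fixed constant, $\eta_t$ is a deterministic function of all earlier reports, and $\eta_{t+1}\le\eta_t$ on every history. The rule may use $d,m,K,p$, but it is not given $T$. AdaFed, with parameters $\gamma,\eta>0$, is the admissible rule
$$\eta_t=1/q_t,\qquad q_1=\gamma/\eta,\qquad q_{t+1}^2=q_t^2+\|\bar g_t\|^2/\eta^2.\tag{2}$$
For $p<1$, the *capped rule* computes $q_t$ as in (2) with $\gamma=\eta=1$ and sets
$$\eta_t=\min\{1/q_t,\ t^{-(1-p)/2}\}.\tag{3}$$

**Motivation for the cap.** On Lipschitz problems, drift in round $t$ can add about $s_t\eta_t^2$ to the squared distance from the minimizer. The cap keeps the sum of these terms logarithmic.

## 4 Convergence Analysis

We normalize the problem constants to one.

**Assumption 4.1.** For a given $\alpha\in[0,1]$, every client satisfies $\|\nabla F_i(x_1)\|\le1$ and $\|\nabla F_i(x)-\nabla F_i(y)\|\le\|x-y\|^\alpha$ for all $x\ne y$.

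For $D\ge1$, let $\mathcal C_\alpha(D)$ contain all instances, with any $d$ and $m$, that satisfy Assumption 4.1, have convex clients, and have a minimizer with $\|x_1-x^\star\|\le D$. Clients in $\mathcal C_0(D)$ are $2$-Lipschitz, and all $\frac12$-Lipschitz convex clients qualify. Let $\mathcal N$ contain the possibly nonconvex instances satisfying Assumption 4.1 with $\alpha=1$ and $F(x_1)-F^\star\le1$, where $F^\star:=\inf F$.

With $\Delta_t:=F(x_t)-F^\star$, define the worst-case errors
$$\mathcal E_T^\alpha(D):=\sup_{\mathcal C_\alpha(D)}\frac1T\sum_{t=1}^T\Delta_t,\qquad \mathcal E_T^{\rm nc}:=\sup_{\mathcal N}\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2.$$

### 4.1 Main results

**Theorem 4.2 (Price of universality).** *Let $K\ge2$ and $0<p<1$.*

**(i) Lower bound.** *Suppose an admissible rule satisfies*
$$\mathcal E_T^1(D)\le CD^cT^{-a}\quad\text{for all }T,D\ge1,\tag{4}$$
*for some $C>0$, $c\ge2$ and $a\in(\frac{1+p}2,1]$. Then, for all large $T$,*
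$$\mathcal E_T^0(1)\gtrsim T^{-1/2+\beta},\qquad\beta:=\frac1{c-1}\Big(\frac a{1+p}-\frac12\Big)>0.$$

**(ii) Matching rule.** *The capped rule (3) satisfies*
$$\mathcal E_T^1(D)\lesssim D^4T^{-(1+p)/2},\qquad\mathcal E_T^0(D)\lesssim\frac{D^2+\log T}{\sqrt T}.$$

**Theorem 4.3 (Exact rates of AdaFed).** *Consider rule (2) with any $\gamma,\eta>0$ and $K\ge2$. The following hold for all large $T$, with constants depending only on $\alpha,p,\gamma,\eta$.*

**(i) Smooth nonconvex.** *If $p\ge1/2$, then $\mathcal E_T^{\rm nc}\asymp T^{-\min\{1,\,2p-1\}}$.*

**(ii) Smooth convex.** *If $p>1/2$, then $\mathcal E^1_T(1)\asymp1/T$. Moreover, $\mathcal E_T^1(D)\lesssim D^4/T$ for all $T,D\ge1$.*

**(iii) Lipschitz and Hölder convex.** *If $0\le\alpha<1$, then*
$$\mathcal E_T^\alpha(1)\asymp\begin{cases}T^{-p(1+\alpha)^2/2},&\frac12<p<\frac1{1+\alpha},\\[2pt] T^{-(1+\alpha)/2}\log T,&p\ge\frac1{1+\alpha}.\end{cases}$$

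Theorem 4.2 is proved in Appendix B and Theorem 4.3 in Appendices C and D. The $O(1/T)$ upper bounds are due to Wang et al. (2026). We rederive them along the way, because the next corollary needs the dependence on $D$.

**Corollary 4.4.** *Let $K\ge2$ and $p>0$. An admissible rule with $\mathcal E_T^1(D)\le\operatorname{poly}(D)\,\widetilde O(1/T)$ and $\mathcal E_T^0(1)=\widetilde O(1/\sqrt T)$ exists if and only if $p\ge1$.*

*Proof.* For $p\ge1$, use AdaFed. For $p<1$, the first bound implies (4) for every $a<1$, so Theorem 4.2(i) contradicts the second. ∎

### 4.2 Proof sketch

We outline Theorem 4.2(i) for $a=1$. Let $\mu=T^{-1/2}$, and let $D$ be a small power of $T$.

In the first phase, two clients send constant reports whose average has norm about $\mu$. A smooth problem with a minimizer at distance $O(D)$ produces the same reports. Guarantee (4) therefore forces the server to travel distance $D$ within $n\approx\sqrt T\operatorname{poly}(D)$ rounds, using steps of size at least $1/\operatorname{poly}(D)$.

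A Lipschitz problem also produces these reports, but there the motion is uphill and away from the minimizer. Each client crosses a kink during its local run, which reverses the sign of the averaged gradient. This can continue while the objective gap, at most $\mu D$, is below the length of the local run, roughly $n^{-p}\approx T^{-p/2}$. So $D$ can be a power of $T$ precisely when $p<1$.

In the second phase, a chain of affine pieces makes the gap at least a constant times $\eta_t$. Returning to the minimizer needs total step size $D/\mu$, which costs cumulative error of order $D\sqrt T$. Staying away costs $T\mu D=D\sqrt T$ as well.

## 5 Conclusion

For admissible rules with polynomial dependence on the initial distance, the $1/t$ decay in AdaFed cannot be replaced by any slower power. The obstruction is that early reports do not reveal whether the server is approaching a distant minimizer or leaving a nearby one.

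Our hard instances depend on $T$, and the convex ones have dimension $O(T)$. The lower bound does not cover rules that may increase the step size or that know the horizon. It also leaves out control variates and other output rules. The exact convex rates of AdaFed for $p\le1/2$ are not determined here.

## A Preliminary

Write $\lambda_t:=s_t\eta_t$, $r_t:=x_{t+1}-x_t$, $d_t:=x_t-x^\star$ and $b_t:=\bar g_t-\nabla F(x_t)$. Define
$$A_t:=\frac1m\sum_i\big(\lambda_t(1+\|\nabla F_i(x_t)\|)\big)^{1+\alpha},$$
$$\epsilon_t:=\frac1{mK}\sum_i\sum_{k<K}\big[F_i(x_t)-F_i(x^t_{i,k})-\langle\nabla F_i(x^t_{i,k}),x_t-x^t_{i,k}\rangle\big].$$

### A.1 Auxiliary lemmas

**Lemma A.1.** *Under Assumption 4.1, every admissible rule satisfies $\|b_t\|\lesssim A_t^{\alpha/(1+\alpha)}$. On $\mathcal C_\alpha(D)$ we also have $0\le\epsilon_t\lesssim A_t\lesssim\lambda_t^{1+\alpha}(D^2+\Delta_t)$ and, for every $y$,*
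$$2\eta_t(F(x_t)-F(y))\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+\|r_t\|^2+2\eta_t\epsilon_t.\tag{5}$$

*Proof.* We have $\|\nabla F_i(y)\|\le1+\|\nabla F_i(x_t)\|+\|y-x_t\|$. Unrolling the local steps gives
$$\|x^t_{i,k}-x_t\|\le e^{\eta_1}\lambda_t(1+\|\nabla F_i(x_t)\|)\qquad(k<K).$$
Assumption 4.1 and Jensen's inequality now bound $b_t$. For convex clients, each bracket in $\epsilon_t$ lies in $[0,\|x^t_{i,k}-x_t\|^{1+\alpha}]$, so $\epsilon_t\lesssim A_t$.

If $\alpha=0$, then $A_t\le3\lambda_t$. If $\alpha>0$, let $f_i(x):=F_i(x)-F_i(x^\star)-\langle\nabla F_i(x^\star),x-x^\star\rangle$. These functions have minimum zero, and their average at $x_t$ is $\Delta_t$. The self-bounding inequality (Orabona, 2023, Corollary 1) states that $\|\nabla f_i\|^{1+1/\alpha}\le(1+1/\alpha)f_i$. Together with $\|\nabla F_i(x^\star)\|\le2D$, it gives $(1+\|\nabla F_i(x_t)\|)^{1+\alpha}\lesssim D^2+f_i(x_t)$, which bounds $A_t$.

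Averaging the subgradient inequalities at the local points gives $F(y)\ge F(x_t)+\langle\bar g_t,y-x_t\rangle-\epsilon_t$. Expanding $\|x_{t+1}-y\|^2$ then yields (5). ∎

**Lemma A.2.** *Run AdaFed with $p\ge1/2$ on $\mathcal N$ or $\mathcal C_\alpha(D)$. Then $\|r_t\|\lesssim1$ and $q_{t+1}\lesssim q_t$. For $n\le T$,*
$$\sum_{t=n}^T\|r_t\|^2\lesssim\log\frac{q_{T+1}}{q_n},\qquad\sum_{t=1}^T\frac{\|r_t\|^2}{q_t}\lesssim1,\tag{6}$$
$$q_{T+1}-q_n\lesssim\Delta_n+\sum_{t=n}^T\big(\|b_t\|\|r_t\|+\|r_t\|^{1+\alpha}\big).\tag{7}$$

*Proof.* Cauchy–Schwarz and (2) give $\|x_t-x_1\|\le\eta\sqrt t\,q_t/q_1$. Hence $\lambda_t(1+\|\nabla F_i(x_t)\|)\lesssim t^{1/2-p}\le1$, and $\|b_t\|\lesssim1$. It follows that $\|\bar g_1\|\lesssim1$ and, for $t\ge2$,
$$\|\bar g_t\|\le\|\bar g_{t-1}\|+\|r_{t-1}\|^\alpha+\|b_t\|+\|b_{t-1}\|\lesssim1+\|\bar g_{t-1}\|\lesssim q_t.$$
Thus $\|r_t\|\lesssim1$. The identity $q_{t+1}^2/q_t^2=1+\|r_t\|^2/\eta^2$ then gives
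$$q_{t+1}\lesssim q_t,\qquad\|r_t\|^2\lesssim\log(q_{t+1}/q_t),\qquad\|r_t\|^2/q_t\lesssim1/q_t-1/q_{t+1},$$
which proves (6). For (7), sum
$$F(x_{t+1})\le F(x_t)-q_t\|r_t\|^2+\|b_t\|\|r_t\|+\|r_t\|^{1+\alpha}$$
and use $q_t\|r_t\|^2\ge2\eta^2(q_{t+1}-q_t)$. ∎

### A.2 Two building blocks

Fix $\xi:=1/10$ and $\alpha\in[0,1)$.

**The drift block.** Let $\psi(z):=\int_0^{z_+}\min\{1,y\}^\alpha\,dy$, with $\psi'(0)=0$. Then $\psi(z)\ge z-1$, and $\psi(z)=z_+$ when $\alpha=0$. For $0<\mu\le\xi$ and $0<\delta\le1/2$, give two clients the convex functions
$$H_\pm(u,v):=\pm2\xi v+\xi\psi(\mp v-\delta u)+\mu\psi(u).$$
Their gradients have norm at most $5\xi$ and Hölder constant at most $3\xi$. Their average is at least $\mu\psi(u)$ and vanishes at the origin. We start at $v=0$, where the server then remains by symmetry.

**Lemma A.3.** *The $u$-component of $\bar g_t$ lies in $[-\xi\delta,\mu]$. Moreover:*

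*(a) If $0<\ell\le\min\{1,\xi\lambda_t/8\}$ and $\delta u_t\le\ell$, this component is at most $\mu-\xi\delta\ell^\alpha/2$.*

*(b) If $\alpha=0$, $u_t>\eta_1\mu$ and $\delta u_t<\xi\tau_t\eta_t/2$, the two reports are $\big(\mu-\frac{K-1}K\xi\delta,\ \pm\frac{K+1}K\xi\big)$.*

*Proof.* We have $\partial_uH_+\in[-\xi\delta,\mu]$ and $\partial_vH_+\ge\xi$. Each local step of client $+$ therefore raises $-v-\delta u$ by at least $\xi\tau_t\eta_t/2$. In case (a), this quantity is at least $\ell$ for all $k\ge(K-1)/2$, which is at least half of the indices. In case (b), it is negative for $k=0$ and positive for $k\ge1$, while $u$ stays positive. Client $-$ is symmetric. ∎

**Smoothing.** Let $P\ge0$ be a finite maximum of affine functions, with $P(0)=0$ and slopes of norm at most $3\xi/2$. For $\alpha=0$, put $W:=P$ and $J:=0$. For $\alpha>0$, put
$$W(w):=\min_y\Big\{P(y)+\frac{\xi\|w-y\|^{1+\alpha}}{1+\alpha}\Big\},\qquad J(h):=\xi^{-1/\alpha}\|h\|^{1/\alpha-1}h.$$
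Then $W$ is convex and nonnegative, and $W(0)=0$. The optimality condition for $y$ gives the following property.

> (★) If a piece of slope $h$ is the unique maximal piece of $P$ at $w-J(h)$, then $\nabla W(w)=h$ and $W(w)\ge P(w-J(h))$.

The Hölder constant of $\nabla W$ is at most $3\xi$. This is clear for $\alpha=0$. For $\alpha>0$, let $h=\nabla W(w)$ and $h'=\nabla W(w')$. Monotonicity of $\partial P$ and the standard monotonicity inequality for $J$ give
$$\langle h-h',w-w'\rangle\ge\langle h-h',J(h)-J(h')\rangle\ge2^{1-1/\alpha}\xi^{-1/\alpha}\|h-h'\|^{1+1/\alpha},$$
so $\|h-h'\|\le2\xi\|w-w'\|^\alpha$.

**The chain block.** This block is shared by all clients and produces prescribed gradients. Take integers $n\le M$ and steps $\eta_1\ge\dots\ge\eta_M>0$. Take $\kappa_n,\dots,\kappa_M\in(0,\xi]$ with $\kappa_{j+1}\le2\kappa_j$, and an orthonormal basis $e_0,e_1,\dots$. For $n\le j\le M$, set
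$$z_j:=\tfrac14e_{j-n}-e_{j-n+1},\qquad h_j:=\kappa_jz_j,\qquad\rho_j:=\eta_j\kappa_j.$$
Put $\rho_{n-1}:=\rho_n$, and $h_t:=h_n$ for $t<n$. Define
$$P_j(w):=\kappa_j\big(\langle z_j,w\rangle-\tfrac14(\rho_{j-1}-\rho_j)_+\big),\qquad P:=\max\{0,P_n,\dots,P_M\},$$
$$w_1:=\rho_ne_0+\sum_{t<n}\eta_th_n,\qquad w_{t+1}:=w_t-\eta_th_t.$$
Let $W$ be the smoothing of $P$.

**Lemma A.4.** *Suppose $s_n\le1/32$ and $\|J(h_j)\|\le\eta_j\|h_j\|/32$ for $n\le j\le M$. Let $t\le M$, $\sigma\in[0,s_t]$ and $j=\max\{t,n\}$. At the point $y=w_t-\sigma\eta_th_t-J(h_t)$, the piece $P_j$ is the unique maximal piece, and $P_j(y)\ge\eta_j\kappa_j^2/20$. Moreover, all pieces are nonpositive on the segment $[0,w_{M+1}]$.*

*Proof.* We have $\|z_j\|^2=17/16$ and $\langle z_j,z_{j+1}\rangle=-1/4$, and all other pairs are orthogonal.

First let $t\ge n$. Then $y=w_t-\sigma'\rho_tz_t$ with $0\le\sigma'\le1/16$. Put $c_l=\rho_l$ for $n-1\le l<t$, $c_t=\sigma'\rho_t$, and $c_l=0$ for $l>t$. Then
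$$\langle z_l,y\rangle=\tfrac14(c_{l-1}+c_{l+1})-\tfrac{17}{16}c_l.$$
Since $\rho_{l+1}\le2\rho_l$, we obtain:

- $P_l(y)\le\kappa_l\rho_l(\frac14+\frac12-\frac{17}{16})<0$ for $l<t$;
- $P_t(y)\ge\kappa_t\rho_t(\frac18-\frac{17}{256})>\kappa_t\rho_t/20$;
- $P_{t+1}(y)\le\kappa_t\rho_t/32$, and $P_l(y)\le0$ for $l>t+1$.

For $t<n$, the bound $\sigma\le1$ gives $y=w_n-\sigma'\rho_nz_n$ with $\sigma'\le1/32$, possibly negative. The last two estimates, with $n$ in place of $t$, remain valid for negative $\sigma'$.

Finally, the first estimate shows that every $P_l$ is negative at $w_{M+1}$. Each is also nonpositive at $0$. ∎

By (★), a client that starts round $t$ at $w_t$ sees the gradient $h_t$ at all $K$ local points.

**Combining blocks.** Each convex hard instance is a sum of two blocks on separate coordinates. It therefore satisfies Assumption 4.1 and has minimum zero at the origin. The blocks interact only through $\eta_t$. We first determine the steps from an *idealized run*, in which each chain block simply reports its prescribed vectors. We then build the chain for those steps. By Lemma A.4 and induction on $t$, the true run equals the idealized one.

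## B The price of universality

### B.1 Proof of Theorem 4.2(i)

Let $T$ be large. Set $\mu:=T^{-1/2}$, $D:=c_0T^\beta$ and $\nu:=\mu/(8D)$, where $c_0>0$ is a small constant. We use two clients in $\mathbb R^{T+3}$, with basis $e_u,e_v,e_0,\dots,e_T$.

**Step 1: the smooth guarantee forces large steps.** Feed the rule the constant reports $g\pm\xi'e_v$, where
$$g:=-\mu e_u+\nu(\tfrac14e_0-e_1),\qquad\xi':=\tfrac{K+1}K\xi.$$
Let $\eta_t$ be the resulting steps. Put $\Theta_t:=\sum_{j<t}\eta_j$, $G:=\|g\|\in[\mu,2\mu]$ and $\theta:=3D/\mu$. With $\chi(z):=\int_0^{z_+}\min\{1,y\}\,dy$, consider
$$\widetilde F_\pm(x):=\pm\xi'v+G\,\chi\big(1+2G\theta+\langle g,x\rangle/G\big),\qquad x_1=0.$$
This instance belongs to $\mathcal C_1(13D)$. While $\Theta_t<\theta$, the argument of $\chi$ is at least one at every local point. The instance then produces exactly the reports above, and its gap is at least $G^2\theta\ge\mu D$.

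Applying (4) at horizon $t$ shows that $\Theta_t<\theta$ implies
$$t\le\bar n:=\big(13^cC\,D^{c-1}/\mu\big)^{1/a}=\big(13^cC\,c_0^{c-1}\big)^{1/a}\,T^{1/(1+p)}.$$
Fix $c_0$ so small that
$$24K\mu^2\bar n^{1+p}<\xi^2.\tag{8}$$

Let $n$ be the first round with $\Theta_n\ge D/\mu$. Then $\Theta_n\le2D/\mu$ and $D/(\mu\eta_1)\le n\le\bar n=o(T)$. From round $n$ on, the sum reaches $3D/\mu$ within $\bar n$ steps, each of size at most $\eta_n$. Hence
$$\eta_t\ge\eta_n\ge\frac D{\mu\bar n}\qquad(t\le n).\tag{9}$$

**Step 2: a Lipschitz instance with the same first $n$ reports.** Take $\alpha=0$. Use a drift block with $u_1=1/2$ and $\delta:=\frac{2K\mu}{(K-1)\xi}\le4\mu/\xi$. Use a chain block with the above $n$, with $M=T$, and with $\kappa_t:=\min\{2^{t-n}\nu,\xi\}$.

We claim that the idealized run has reports $g\pm\xi'e_v$ for all $t\le n$. Suppose this holds before round $t$. Then $u_t=\frac12+\mu\Theta_t\in[\frac12,3D]$, and (8) and (9) give
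$$\delta u_t\le\frac{12\mu D}\xi<\frac{\xi D}{2K\mu\bar n^{1+p}}\le\frac{\xi\tau_t\eta_t}2.$$
By Lemma A.3(b), the drift block reports $(-\mu,\pm\xi')$. The chain reports $h_n=\nu(\frac14e_0-e_1)$. This proves the claim, and in particular $u_n\ge D$.

Lemma A.4 applies because $J=0$ and $n\to\infty$. Also $\|w_1\|\le4\nu D/\mu=1/2$, so the instance lies in $\mathcal C_0(1)$.

**Step 3: both staying and returning are costly.** Suppose $\sum_{t=n}^T\eta_t\le D/(2\mu)$. Since $u_{t+1}\ge u_t-\mu\eta_t$, we have $u_t\ge D/2$ for $n\le t\le T$. Thus
$$\sum_{t=1}^T\Delta_t\ge(T-n)\frac{\mu D}2\gtrsim D\sqrt T.$$
Otherwise, note that $\kappa_t=\xi$ for all but $O(\log T)$ rounds $t\ge n$. Lemma A.4 and (★) give
$$\sum_{t=1}^T\Delta_t\ge\frac{\xi^2}{20}\Big(\frac D{2\mu}-O(\log T)\Big)\gtrsim D\sqrt T.$$
In both cases the average gap is $\gtrsim T^{-1/2+\beta}$. ∎

### B.2 Proof of Theorem 4.2(ii)

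On $\mathcal C_0(D)$ we have $\|\bar g_t\|\le2$. Hence $\eta_T\gtrsim T^{-1/2}$ and
$$\sum_{t\le T}\|r_t\|^2\le\sum_{t\le T}\|\bar g_t\|^2/q_t^2\lesssim\log(1+T).$$
Also $\eta_t\epsilon_t\lesssim s_t\eta_t^2\le1/t$. Summing (5) with $y=x^\star$ gives $\sum_t\eta_t\Delta_t\lesssim D^2+\log T$, which proves the second bound. The same argument covers the rule $\eta_t=t^{-1/2}$ for every $p\ge0$.

On $\mathcal C_1(D)$, Lemma A.1 and $\|\nabla F(x_t)\|^2\le2\Delta_t$ give $\|\bar g_t\|^2\lesssim\Delta_t+\lambda_t^2D^2$. By (5), for a constant $C_1$,
$$\|d_{t+1}\|^2+2\eta_t\Delta_t\le\|d_t\|^2+C_1\eta_t^2\Delta_t+C_1\lambda_t^2D^2.$$
The cap ensures $C_1\eta_t\le1$ after a constant number of rounds. During those first rounds, $\Delta_t\le\|d_t\|^2$ keeps both quantities $O(D^2)$. Since $\sum_t\lambda_t^2\le\sum_tt^{-1-p}<\infty$, we obtain $\sum_t\eta_t\Delta_t\lesssim D^2$.

Let $S:=\sum_{t\le T}\Delta_t$. Then $q_T^2\lesssim D^2+S$, so
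$$S\lesssim D^2/\eta_T\lesssim D^2\big(T^{(1-p)/2}+D+\sqrt S\big).$$
Therefore $S\lesssim D^4T^{(1-p)/2}$. ∎

## C AdaFed on convex objectives

This appendix proves Theorem 4.3(ii) and (iii). Put
$$Q:=T^{(1-\alpha)/2},\qquad N:=T/Q,\qquad\omega:=p(1+\alpha),\qquad R:=\sum_{t\le T}\|r_t\|^2.$$
The rates in part (iii) are $N^{-\omega}$ for $\omega<1$ and $(\log T)/N$ for $\omega\ge1$. The lower bound in part (ii) holds because $\Delta_1$ can be a positive constant.

### C.1 Upper bounds

**Step 1: the accumulator.** Since $p>1/2$, we have $\sum_{t\le T}t^{-\omega}\lesssim Q$. By Lemma A.1, $\epsilon_t\le\Delta_t/2+O(D^2t^{-\omega})$ after a constant number of rounds. In those first rounds, Lemma A.2 gives $\Delta_t\lesssim1+\|d_t\|^2\lesssim D^2$. Summing (5) yields, for $n\le T$,
$$\|d_{n+1}\|^2+\sum_{t\le n}\eta_t\Delta_t\lesssim R+D^2\Big(1+\sum_{t\le n}\eta_tt^{-\omega}\Big).\tag{10}$$
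Consequently $\max_{t\le T}\Delta_t\lesssim R+D^2Q$. Because $A_t\lesssim D^2t^{-\omega}+\eta_t\Delta_t$, the sum $\sum_{t\le T}A_t$ obeys the same bound.

Write $q:=q_{T+1}$ and suppose $q>2q_1$. Let $n$ be the last round with $q_n\le q/2$. Lemma A.2 gives $q_n\gtrsim q$, and hence $\sum_{t=n}^T\|r_t\|^2\lesssim1$. By Hölder's inequality, $\sum_{t=n}^T\|r_t\|^{1+\alpha}\lesssim Q$. By Young's inequality, $\|b_t\|\|r_t\|\lesssim A_t+\|r_t\|^{1+\alpha}$. Now (7) gives $q\lesssim R+D^2Q$. Since $R\lesssim\log(q/q_1)$, in all cases
$$q\lesssim D^2Q,\qquad R\lesssim1+\log(D^2Q).$$

If $\omega\ge1$, multiplying (10) by $q$ gives $\sum_{t\le T}\Delta_t\lesssim D^4Q(1+\log Q)$. This proves the upper bounds in part (ii) and in the second case of part (iii).

**Step 2: the case $\omega<1$, with $D=1$.** Let $H:=\eta_1N$. Split the rounds into consecutive groups $B_1,\dots,B_I$, closing a group as soon as its steps sum to at least $H$. Every group has step sum at most $2H$. Every group except possibly the last has step sum at least $H$, and so contains at least $N$ rounds.

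Put $S_j:=\sum_{t\in B_j}\eta_t\Delta_t$ and $S:=\max_jS_j$. We show that $S\lesssim N^{1-\omega}$.

Rounds in $B_i$ satisfy $t>(i-1)N$. Hence $\sum_{t\in B_i}\eta_tt^{-\omega}\lesssim N(iN)^{-\omega}$, where for $i=1$ we treat $t\le N$ separately. Since $R\lesssim\log T$, inequality (10) gives
$$S_1+\dots+S_j\lesssim(jN)^{1-\omega}.\tag{11}$$
This bounds $S_j$ for $j\le3$.

Fix $j\ge4$, and let $l_0$ be the largest power of two not exceeding $j/2$. By Lemma A.1, each of $B_{j-l_0},\dots,B_j$ satisfies $\sum\eta_t\epsilon_t\le E$, where $E\lesssim(jN)^{-\omega}(N+S)$. Let $M_l$ be the minimum of $\Delta_t$ over $B_{j-l}\cup\dots\cup B_{j-1}$. By (11), $M_{l_0}\lesssim N^{-\omega}$.

For $2l\le l_0$, let round $t^*$ attain $M_{2l}$. If $t^*$ lies in the last $l$ of these groups, then $M_l=M_{2l}$. Otherwise, sum (5) with $y=x_{t^*}$ from $t^*$ to the end of $B_{j-1}$, noting that every term on the left is nonnegative. In both cases,
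$$M_l\le M_{2l}+\frac{R/2+2lE}{lH}.$$
Summing over powers of two gives $HM_1\lesssim N^{1-\omega}+E\log j$.

Now sum (5) from the best round of $B_{j-1}$ to the end of $B_j$, with that iterate as $y$. This gives $S_j\le2HM_1+R/2+2E$. Because $j^{-\omega}\log j\lesssim1$, we conclude that $S\lesssim N^{1-\omega}+N^{-\omega}S$. For large $T$, this gives $S\lesssim N^{1-\omega}$.

Finally, let $q^{(j)}$ be the value of $q_t$ in the last round of $B_j$. For $j\le I-2$, the group $B_{j+1}$ has at least $Hq^{(j)}$ rounds. Therefore
$$\sum_{t\le T}\Delta_t\le S\sum_jq^{(j)}\le S\Big(\frac TH+2q\Big)\lesssim N^{1-\omega}Q=TN^{-\omega}.\qquad∎$$

### C.2 Lower bounds

Both constructions use chains with $\kappa_t\le c_0t^{-\alpha/2}$ for a small constant $c_0$. In each idealized run we will check that
$$q_t\le2q_1t^{(1-\alpha)/2}\qquad(t\le T).\tag{12}$$
For $\alpha>0$, this gives $\|J(h_t)\|/(\eta_t\|h_t\|)\lesssim c_0^{1/\alpha-1}$ for $t\ge n$. So the condition on $J$ in Lemma A.4 holds once $c_0$ is small.

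**The bound $N^{-\omega}$ for $\omega<1$.** Let $n:=\lceil N\rceil=o(T)$. Use a chain with $M=T$ and $\kappa_t:=c_0\min\{2^{t-n}/n,\ t^{-\alpha/2}\}$. Use a drift block with $u_1=0$ and
$$\ell:=\frac{\xi s_n}{16q_1},\qquad\delta^2:=\frac{8q_1\ell^{1-\alpha}}{\xi n},\qquad U:=\frac\ell\delta.$$
The parameter $\mu\le\xi\delta\ell^\alpha/4$ is chosen below.

The chain contributes $O(c_0^2t^{1-\alpha})$ to $\sum_{j<t}\|\bar g_j\|^2$, and only $O(c_0^2)$ when $t\le n$. The drift block contributes at most $t\xi^2\delta^2=o(1)\,t/n$, and $t/n\le t^{1-\alpha}$. Thus (12) holds for small $c_0$ and large $T$, and $q_t\le2q_1$ for $t\le n$. Also $\|w_1\|\lesssim c_0$, so the instance lies in $\mathcal C_\alpha(1)$.

For $t\ge4n$, the chain alone forces $q_t\gtrsim t^{(1-\alpha)/2}$. Hence $\sum_{t\le T}\eta_t\le C_1N$, with $C_1$ independent of $\mu$. Choose
$$\mu:=\min\Big\{\frac{\xi\delta\ell^\alpha}4,\ \frac U{2C_1N}\Big\}\asymp\frac UN.$$

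While $t\le n$ and $u_t\le U$, Lemma A.3(a) gives $u_{t+1}-u_t\ge\xi\delta\ell^\alpha/(8q_1)=U/n$. So $u_t$ reaches $U$ by round $n+1$. Afterwards it decreases by at most $\mu C_1N\le U/2$ in total. Since $U^2\asymp N^{1-\omega}\to\infty$, every round $n<t\le T$ satisfies
$$\Delta_t\ge\mu(U/2-1)\gtrsim N^{-\omega}.\qquad∎$$

**The bound $(\log T)/N$.** Fix a constant $n$ with $s_n\le1/32$. Use two chains, both with $\kappa_t=c_0t^{-\alpha/2}$. The first runs through round $T$. It forces $q_t\gtrsim t^{(1-\alpha)/2}$, and hence $\sum_{t\le T}\eta_t\le C_1N$.

The second chain, whose iterates we call $w_t$, ends at $M=\lfloor\sqrt T\rfloor$. Put
$$y_*:=w_{M+1},\qquad\mu:=\frac1{4C_1N},\qquad h_*:=\mu y_*.$$
In the idealized run, this block reports $h_*$ after round $M$. To realize that, we add the piece $\langle h_*,w\rangle$ to its maximum $P$ before smoothing.

For small $c_0$, the initial distance is at most one and (12) holds through round $M+1$. Thus $\rho_t\asymp t^{-1/2}$. The definition of $z_j$ gives $\|\sum_j\rho_jz_j\|^2\asymp\sum_j\rho_j^2$ over any range of indices. Consequently $\|y_*\|^2\asymp\log T$ and $\|w_t\|^2\lesssim\log T$. Since $t\|h_*\|^2=o(1)\,t^{1-\alpha}$, bound (12) extends to round $T$.

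At the points in Lemma A.4, the added piece is $O((\log T)/N)$, whereas the maximal chain piece is $\gtrsim N^{-1/2}$. So the first $M$ rounds are unaffected, and in them $\Delta_t\gtrsim N^{-1/2}$.

For $t>M$ and $\sigma\in[0,s_t]$, we have $w_t-\sigma\eta_th_*-J(h_*)=\theta y_*$ with $\theta\in[1/2,1]$. At this point the chain pieces are nonpositive and the added piece is positive. By (★), the block reports $h_*$, and
$$\Delta_t\ge\mu\|y_*\|^2/2\gtrsim(\log T)/N.\qquad∎$$

This last example has identical clients and bounds every iterate. It also works for $K=1$, and for AdaGrad-Norm with $\eta_t=1/q_{t+1}$, since the same estimates on the steps hold. So neither local updates nor delayed accumulation cause this logarithm.

## D AdaFed on smooth nonconvex objectives

This appendix proves Theorem 4.3(i).

### D.1 Upper bound

Let $\Gamma:=\max\{1,T^{1-p}\}$, so that $s_t\le\Gamma/t$ for $t\le T$. Put $y_0:=q_1^{-1/2}$ and $y_j:=\|r_j\|/\sqrt{q_j}$. By (6), $\sum_jy_j^2\lesssim1$. Lemma A.1 gives $\|b_t\|\lesssim\lambda_t(1+\|x_t-x_1\|)$, so
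$$\sqrt{q_t}\,\|b_t\|\lesssim\frac\Gamma t\sum_{j=0}^{t-1}y_j.$$
Hardy's inequality states that $\sum_t\big(\frac1t\sum_{j<t}y_j\big)^2\le4\sum_jy_j^2$. It gives $\sum_{t\le T}q_t\|b_t\|^2\lesssim\Gamma^2$, and Cauchy–Schwarz then gives $\sum_{t\le T}\|b_t\|\|r_t\|\lesssim\Gamma$.

By (6) and (7), $q_{T+1}\lesssim\Gamma+\log(q_{T+1}/q_1)$, and so $q_{T+1}\lesssim\Gamma$. Finally,
$$\sum_{t\le T}\|\nabla F(x_t)\|^2\le2\eta^2q_{T+1}^2+2\sum_{t\le T}\|b_t\|^2\lesssim\Gamma^2.\qquad∎$$

### D.2 Lower bound

For $p\ge1$, the first round alone gives $\Omega(1/T)$. Let $1/2\le p<1$. On $\mathbb R$, take $x_1=0$ and four clients
$$F_1(x)=-\tfrac\vartheta2x^2,\qquad F_2(x)=\tfrac\vartheta2x^2,\qquad F_3(x)=-4gx,\qquad F_4=f.$$
Here $g:=c_0/\sqrt T$, and $\vartheta,c_0\in(0,1)$ are small constants. We design $f$ so that $\bar g_t=-g$ in every round.

In such a run, $q_t^2=q_1^2+(t-1)g^2/\eta^2\le4q_1^2$. Hence $r_t\in[g/(2q_1),\,g/q_1]$, and all $x_t$ and $\lambda_t$ are known in advance. The reports of the first two clients sum to $-B(\lambda_t)x_t$, where
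$$B(\lambda):=\frac\vartheta K\sum_{k=0}^{K-1}\Big[\Big(1+\frac{\vartheta\lambda}{K-1}\Big)^k-\Big(1-\frac{\vartheta\lambda}{K-1}\Big)^k\Big].$$
We have $B(0)=0$, and differentiation gives $\vartheta^2\le B'(\lambda)\le2\vartheta^2$ whenever $0\le\vartheta\lambda\le1$.

Put $\varphi_t:=B(\lambda_t)x_t\ge0$. Let $f'$ be the continuous function that equals:

- $0$ on $(-\infty,0]$;
- $\varphi_t$ on $[x_t-r_{t-1}/2,\ x_t]$, for $2\le t\le T$;
- $\varphi_T+x-x_T$ on $[x_T,\infty)$;

and is affine on the remaining intervals.

**The run is as prescribed.** In round 1, client 4 does not move. In round $t\ge2$, its first $K-1$ steps with gradient $\varphi_t$ move it left by
$$\lambda_t\varphi_t\le2\vartheta^2t^{1-2p}g/q_1^3\le r_{t-1}/2,$$
provided $\vartheta^2\le q_1^2/8$. So it sees the gradient $\varphi_t$ at all local points. The four reports sum to $-4g$, as required.

**The instance lies in $\mathcal N$.** We have $0\le\lambda_t-\lambda_{t+1}\lesssim1/t+g^2\lesssim1/t$. Therefore
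$$|\varphi_{t+1}-\varphi_t|\le2\vartheta^2\big(\lambda_{t+1}r_t+(\lambda_t-\lambda_{t+1})x_t\big)\lesssim\vartheta^2r_t,$$
and $f$ is $1$-smooth for small $\vartheta$. The derivative $F'=f'/4-g$ is at least $-g$ everywhere. It is negative for $x\le0$ and nonnegative for $x\ge x_T+4g$. Hence $F(0)-F^\star\le g(x_T+4g)\lesssim c_0^2$. The initial gradients have size at most $4g$. Both quantities are at most one for small $c_0$.

**The true gradients are large.** For $T/2\le t\le T$ and large $T$, the condition $p<1$ gives
$$F'(x_t)\ge\tfrac14\vartheta^2\lambda_tx_t-g\gtrsim T^{1/2-p}.$$
Thus $\mathcal E_T^{\rm nc}\gtrsim T^{1-2p}$. ∎
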